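\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\def\R{{\mathbb R}}\def\C{{\mathcal C}}
\def\bx{\mathbf{x}}\def\by{\mathbf{y}}\def\bz{\mathbf{z}}
\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}\def\bw{\mathbf{w}}
\def\bd{\mathbf{d}}\def\be{\mathbf{e}}\def\bg{\mathbf{g}}
\def\bp{\mathbf{p}}\def\bq{\mathbf{q}}\def\bn{\mathbf{n}}
\def\bpi{\boldsymbol{\pi}}\def\brho{\boldsymbol{\rho}}
\def\GIA{{\tt FedGiA}}
\newcommand{\av}[1]{[\![\,#1\,]\!]}
\allowdisplaybreaks

\begin{document}
\title{FedGiA: Exact Penalty Thresholds\\ and Sharper Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
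\maketitle

\begin{abstract}
The federated learning algorithm \GIA\ of Zhou and Li is known to converge if its penalty satisfies $m\sigma\ge 6r$, where $m$ is the number of clients and $r$ is the largest Lipschitz constant of their gradients. We replace this condition by one that is necessary and sufficient. With the original local matrices and $k_0$ local steps, the algorithm converges for all smooth, possibly non-convex, losses and all client selections if and only if $m\sigma>r/2$ when $k_0\ge2$, and $m\sigma\ge r/\sqrt2$ when $k_0=1$. We also find the exact threshold, for every $k_0$, when the matrices are unrelated to the losses. The known rates hold everywhere above these thresholds. Moreover, with enough local steps, the number of communication rounds is governed by the smoothness of the overall loss instead of $r$.
\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} federated learning (FL), many clients train one model without sharing their data. Algorithms built on the alternating direction method of multipliers (ADMM) suit this task because they need no similarity between the local datasets. Their behaviour, however, depends on a penalty parameter. A large penalty slows the training down, while a small one may destroy convergence. This paper locates the boundary for \GIA\ \cite{gia}, which mixes gradient descent (GD) with inexact ADMM. We measure the penalty $\sigma$ through $\lambda:=m\sigma$.

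\subsection{Related work}
{\it ADMM-based learning.} The closest work is \cite{gia}. For $\lambda\ge6r$, it bounds the smallest squared gradient norm in $T$ rounds by $100\lambda/T$ times an initial gap, and it derives local rates under the Kurdyka-{\L}ojasiewicz (KL) property. Its experiments use much smaller penalties, such as $\lambda=0.15r$. Conditions for related methods are of a similar size. With a common penalty, {\tt FedADMM} \cite{fedadmm} and its recent inertial version \cite{mifed} require $\lambda\ge3r$. The stochastic method {\tt PISA} \cite{pisa} starts from a penalty of at least $8r$ and increases it geometrically. All these conditions are only shown to be sufficient.

{\it Tight analyses.} Themelis and Patrinos \cite{tp} gave tight parameter ranges for two-block non-convex ADMM with exact sub-problems. In the worst case, the penalty must exceed twice the Lipschitz constant. Their analysis does not cover linearized sub-problems, local steps, or changing groups of clients. One special case of \GIA\ (one local step, zero matrices, all clients selected) is the forward-reflected-backward method \cite{mt}. We know of no earlier necessary and sufficient condition for \GIA.

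{\it Proof techniques.} We borrow four tools. These are the two-point inequality for functions with bounded curvature \cite{thg,tp,rgp}, quadratic potentials with multipliers as in \cite{lrp}, the treatment of an inexact gradient step in \cite{page}, and the KL argument of \cite{ab,bst}.

\subsection{Our contributions}
We leave the algorithm unchanged and strengthen its convergence theory, as summarized in Table \ref{tab}.

I) We determine exactly which penalties guarantee convergence (Theorem \ref{th:threshold}). For the matrices used in the theorems of \cite{gia}, the constant $6$ becomes $1/2$ if $k_0\ge2$ and $1/\sqrt2$ if $k_0=1$. Thus two local steps already give the full stability range of GD, and one does not. For general matrices, the constant is $3/2$ if $k_0=1$, is $(\sqrt5-1)/2$ if $k_0=2$, and tends to $1/2$ geometrically. The proofs replace the augmented Lagrangian by new potentials that couple the clients through the server's update.

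II) We improve the rates. In the range $\lambda\ge6r$, the factor $100\lambda$ becomes $2\lambda$. With enough local steps, $O(L/\epsilon)$ rounds suffice in place of $O(r/\epsilon)$, where $L$ is the Lipschitz constant of the overall gradient. The ratio $r/L$ can be arbitrarily large. We also prove a global linear rate under the Polyak-{\L}ojasiewicz (PL) inequality.

\begin{table}[h]
\renewcommand{\arraystretch}{1.35}
\caption{Guarantees for \GIA. Here $\bar r$ is the mean Lipschitz constant, $\kappa$ and $\psi$ are given in \eqref{kappa}, and $\Delta_f$ is the initial gap of Remark \ref{rem:com}.}
\label{tab}\centering
\begin{tabular}{llll}\hline
Ref. & Matrices and local steps & Penalty & Conclusion\\\hline
\multicolumn{4}{c}{Convergence}\\\hline
\cite{gia} & majorizing, any $k_0$ & $\lambda\ge6r$ & sufficient\\
Theorem \ref{th:threshold} & majorizing, $k_0\ge2$ & $\lambda>r/2$ & necessary and sufficient\\
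Theorem \ref{th:threshold} & majorizing, $k_0=1$ & $\lambda\ge r/\sqrt2$ & necessary and sufficient\\
Theorem \ref{th:threshold} & $0\preceq H_i\preceq2\lambda I$, any $k_0$ & $\lambda>(\frac12+\kappa)\bar r$ & necessary and sufficient\\\hline
\multicolumn{4}{c}{Rounds to reach $\|\nabla f\|^2\le\epsilon$}\\\hline
\cite{gia} & majorizing, any $k_0$ & $\lambda=6r$ & $600r\Delta_f/\epsilon$\\
Theorem \ref{th:rate} & any $H_i\succeq0$, any $k_0$ & $\lambda\ge L+\psi\bar r$ & $2\lambda\Delta_f/\epsilon$\\
Corollary \ref{cor} & any $H_i\succeq0$, $k_0$ as in \eqref{k0} & $\lambda=2L$ & $4L\Delta_f/\epsilon$\\\hline
\end{tabular}
\end{table}

\subsection{Organization and notation}
Section \ref{sec:model} recalls the problem and the algorithm, and Section \ref{sec:structure} condenses one round into a two-line recursion. Section \ref{sec:conv} states the results. Section \ref{sec:ex} gives the examples that make the thresholds sharp, and Section \ref{sec:end} concludes. All proofs are in the appendices.

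Bold letters are vectors, $[m]:=\{1,\ldots,m\}$, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $\|\bx\|_H^2:=\langle H\bx,\bx\rangle$, and $H\succeq0$ means that $H$ is symmetric and positive semidefinite. We use the convention $0^0=1$.

\section{GD and Inexact ADMM-based FL}\label{sec:model}
Client $i\in[m]$ holds a differentiable loss $f_i:\R^n\to\R$. The goal is to minimize $f:=\frac1m\sum_if_i$, where $f^*:=\inf f>-\infty$. The consensus form of the problem is
\begin{equation}\label{prob}
\min\ \frac1m\sum_{i=1}^mf_i(\bx_i)\quad{\rm s.t.}\quad\bx_i=\bx,\ i\in[m].
\end{equation}

\subsection{The algorithm}
\GIA\ \cite[Algorithm 1]{gia} takes a penalty $\sigma>0$, an integer $k_0\ge1$, matrices $H_i\succeq0$, and initial vectors $\bx_i^0,\bpi_i^0$. Round $t\ge1$ consists of the steps $k=(t-1)k_0,\ldots,tk_0-1$. At its start, the server broadcasts
\[
\bx^t=\frac1m\sum_{i=1}^m\bz_i^{(t-1)k_0},\qquad\text{where }\ \bz_i^k:=\bx_i^k+\bpi_i^k/\sigma,
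\]
and selects a set $\C^t\subseteq[m]$. At every step of the round, each client $i\in\C^t$ computes
\begin{align*}
\bx_i^{k+1}&=\bx^t-(H_i/m+\sigma I)^{-1}\big(\nabla f_i(\bx^t)/m+\bpi_i^k\big),\\
\bpi_i^{k+1}&=\bpi_i^k+\sigma(\bx_i^{k+1}-\bx^t).
\end{align*}
The other clients set $\bx_i^{k+1}=\bx^t$ and $\bpi_i^{k+1}=-\nabla f_i(\bx^t)/m$. As in the analysis of \cite{gia}, nothing is assumed about the sets $\C^t$. The guarantees below therefore hold for every realization of a random selection.

\subsection{Stationary points}
A point $(\bx,(\bx_i),(\bpi_i))$ is stationary for \eqref{prob} if $\bx_i=\bx$ and $\nabla f_i(\bx)+m\bpi_i=0$ for all $i$, and $\sum_i\bpi_i=0$. In that case $\nabla f(\bx)=0$.

\section{Algorithmic Structure}\label{sec:structure}
With $\lambda=m\sigma$, define
\[
a(\mu):=\mu^{k_0},\quad b(\mu):=(1-2\mu)\mu^{k_0-1},\quad M_i:=H_i(H_i+\lambda I)^{-1},\quad A_i:=a(M_i),\quad B_i:=b(M_i).
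\]
The dual residual of client $i$ at the start of round $t$ is $\bu_i^t:=\nabla f_i(\bx^t)+m\bpi_i^{(t-1)k_0}$. Let $\bv_i^t:=\bu_i^t$ if $i\in\C^t$ and $\bv_i^t:=0$ otherwise, and put
\[
\bg^t:=\nabla f(\bx^t),\quad\bd^t:=\bx^{t+1}-\bx^t,\quad\bw_i^t:=\nabla f_i(\bx^{t+1})-\nabla f_i(\bx^t),\quad\bp^t:=\frac1m\sum_iB_i\bv_i^t.
\]

\begin{lemma}\label{lem:rec}
For every $t\ge1$ and $i\in[m]$,
\begin{equation}\label{rec}
\lambda\bd^t=-\bg^t-\bp^t,\qquad\bu_i^{t+1}=A_i\bv_i^t+\bw_i^t.
\end{equation}
For every step $k$ of round $t$,
\begin{equation}\label{local}
\lambda\|\bx_i^{k+1}-\bx^t\|\le\|\bv_i^t\|,\qquad\|\nabla f_i(\bx^t)+m\bpi_i^{k+1}\|\le\|\bv_i^t\|.
\end{equation}
Moreover, any values of $\bx^1,\bu_1^1,\ldots,\bu_m^1$ arise from some initialization.
\end{lemma}

So one round is a GD step of size $1/\lambda$, perturbed by filtered gradient differences. Leaving a client unselected resets its filter. Two numbers measure the perturbation:
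\begin{equation}\label{kappa}
\kappa:=\max_{0\le\mu\le1/2}\frac{b(\mu)}{1+a(\mu)},\qquad
\psi:=\max_{i\in[m]}\ \max_{\mu\in{\rm spec}(M_i)}\frac{|b(\mu)|}{1-a(\mu)}.
\end{equation}
We have $\kappa=1$ for $k_0=1$, $\kappa=\sqrt5/2-1$ for $k_0=2$, and $0<\kappa\le2^{-k_0-1}$ for $k_0\ge2$. If $H_i\preceq2\lambda I$ for all $i$, then all eigenvalues satisfy $\mu\le2/3$. Hence $|1-2\mu|\le1-\mu\le1-a(\mu)$, and
\begin{equation}\label{psi}
\psi\le(2/3)^{k_0-1}.
\end{equation}
We also write $\bar a:=\max_i\|A_i\|<1$.

\section{Convergence Analysis}\label{sec:conv}
The following assumption is in force throughout.
\begin{assumption}\label{ass}
Each $\nabla f_i$ is Lipschitz continuous with a constant $r_i>0$.
\end{assumption}
Let $r:=\max_ir_i$ and $\bar r:=\frac1m\sum_ir_i$, and let $L\in(0,\bar r]$ be a Lipschitz constant of $\nabla f$. We call $H_i$ {\it majorizing} if $0\preceq H_i\preceq rI$ and
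\begin{equation}\label{major}
f_i(\by)\le f_i(\bx)+\langle\nabla f_i(\bx),\by-\bx\rangle+\tfrac12\|\by-\bx\|^2_{H_i}\quad\text{for all }\bx,\by.
\end{equation}
This includes the choice $H_i=\Theta_i$ in the theorems of \cite{gia}. We study three settings, each with its own threshold $\lambda_*$:
\begin{center}
\begin{tabular}{lll}
(S1)& all $H_i$ are majorizing and $k_0\ge2$: & $\lambda_*:=r/2$;\\
(S2)& all $H_i$ are majorizing and $k_0=1$: & $\lambda_*:=r/\sqrt2$;\\
(S3)& $0\preceq H_i\preceq2\lambda I$ for all $i$, and $k_0\ge1$: & $\lambda_*:=(\frac12+\kappa)\bar r$.
\end{tabular}
\end{center}
In (S1) and (S2) we enlarge every $r_i$ to $r$, so that $\bar r=r$. The size of the residuals is measured by
\[
\Xi^t:=\frac{\bar r}{m}\sum_{i=1}^m\frac{\|\bv_i^t\|^2}{r_i}.
\]

\subsection{Global convergence}
The analysis rests on the following descent property.
\begin{lemma}\label{lem:descent}
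There are absolute constants $c,C>0$ with the following property. Suppose $\lambda>\lambda_*$ in (S1) or (S3), or $\lambda\ge\lambda_*$ in (S2). Then there are numbers $V^t$ such that, for all $t\ge1$,
\begin{itemize}
\item[i)] $V^{t+1}\le V^t-c(\lambda-\lambda_*)\|\bd^t\|^2$;
\item[ii)] $V^t\ge f^*$ and $|V^t-f(\bx^t)|\le C(\lambda\|\bd^t\|^2+\Xi^t/\lambda)$;
\item[iii)] in (S2), also $V^{t+1}\le V^t-c\|\bg^t\|^2/\lambda$.
\end{itemize}
\end{lemma}

Fix a setting, the number $k_0$, and the value of $\bar r$. We say that $\lambda$ {\it guarantees convergence} if $\nabla f(\bx^t)\to0$ for all $m$ and $n$, all admissible losses and matrices, all initial points, and all selections. Our main result characterizes these penalties.

\begin{theorem}\label{th:threshold}
In (S1) and (S3), $\lambda$ guarantees convergence if and only if $\lambda>\lambda_*$. In (S2), it does so if and only if $\lambda\ge\lambda_*$. Every other $\lambda>0$ fails on an instance in which $n=1$, $f$ is strongly convex, and every $f_i$ is piecewise quadratic and bounded from below.
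\end{theorem}

\begin{remark}
Setting (S3) also settles the class $0\preceq H_i\preceq r_iI$ mentioned in \cite[Remark IV.1]{gia}. In terms of $r$, the exact condition for this class is $\lambda>(\frac12+\kappa)r$. Indeed, this condition implies $H_i\preceq2\lambda I$, and Example \ref{ex2} belongs to the class when all $r_i=r$.
\end{remark}

We next turn to the iterates themselves.
\begin{theorem}\label{th:seq}
Suppose that $\lambda>\lambda_*$ in one of (S1)--(S3), or that the $H_i\succeq0$ are arbitrary and $\lambda>L/2+\psi\bar r$.
\begin{itemize}
\item[i)] The values $f(\bx^t)$ converge to some $f^\infty$. The vectors $\bg^t$ and $\bd^t$ and the left-hand sides of \eqref{local} tend to zero. If $f$ has bounded level sets, then the iterates are bounded.
\item[ii)] Let $\bx^\infty$ be an accumulation point of $\{\bx^t\}$. If it is isolated among such points, or if $f$ has the KL property at $\bx^\infty$ (Definition \ref{def:kl}), then $\bx^t\to\bx^\infty$, $\bx_i^k\to\bx^\infty$, and $\bpi_i^k\to-\nabla f_i(\bx^\infty)/m$. The limit is stationary for \eqref{prob}.
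\end{itemize}
\end{theorem}

\subsection{Convergence rate}
We bound the sum of all squared gradient norms. Dividing by $T$ then bounds $\min_{t\le T}\|\bg^t\|^2$. Since the series converges, this minimum is in fact $o(1/T)$.
\begin{theorem}\label{th:rate}
Let $\Gamma:=f(\bx^1)-f^*+\Xi^1/\lambda$. There is an absolute constant $C$ such that the following hold.
\begin{itemize}
\item[i)] In (S1) and (S3) with $\lambda>\lambda_*$, we have $\sum_{t\ge1}\|\bg^t\|^2\le C\lambda^2\Gamma/(\lambda-\lambda_*)$.
\item[ii)] In (S2) with $\lambda\ge\lambda_*$, we have $\sum_{t\ge1}\|\bg^t\|^2\le C\lambda\Gamma$.
\item[iii)] For arbitrary $H_i\succeq0$ and $\lambda\ge L+\psi\bar r$, we have
$\sum_{t\ge1}\|\bg^t\|^2\le2\lambda(f(\bx^1)-f^*)+\psi\,\Xi^1$.
\end{itemize}
\end{theorem}

For the objective values we have a local result and a global one.
\begin{theorem}\label{th:value}
The following statements hold.
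\begin{itemize}
\item[i)] Under the hypothesis of Theorem \ref{th:seq}, let $f$ have KL exponent $\theta\in(0,1)$ at an accumulation point. Then $|f(\bx^t)-f^\infty|$ is $O(q^t)$ for some $q\in(0,1)$ if $\theta\le1/2$, and is $O(t^{-1/(2\theta-1)})$ if $\theta>1/2$.
\item[ii)] Let $H_i\succeq0$ be arbitrary and $\lambda\ge L+2\psi\bar r$. If the PL inequality $\|\nabla f\|^2\ge2\zeta(f-f^*)$ holds on $\R^n$ with $\zeta>0$, then for all $t\ge0$,
\[
f(\bx^{t+1})-f^*\le\Big(1-\min\Big\{\frac\zeta\lambda,\frac{1-\bar a}2\Big\}\Big)^t\Big(f(\bx^1)-f^*+\frac{\psi\,\Xi^1}\lambda\Big).
\]
\end{itemize}
\end{theorem}

Because $\psi$ decays geometrically in $k_0$, local steps remove the dependence on the individual clients. These steps cost no further gradient evaluations.
\begin{corollary}\label{cor}
Let $0\preceq H_i\preceq\bar hI$ with $\bar h>0$. Take $\lambda=2L$, $\C^1=\emptyset$, and
\begin{equation}\label{k0}
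k_0\ge1+\frac{\ln(1+2\bar r/L)}{\ln(1+2L/\bar h)}.
\end{equation}
Then $\min_{t\le T}\|\bg^t\|^2\le4L(f(\bx^1)-f^*)/T$. Under the PL inequality,
\[
f(\bx^{t+1})-f^*\le\big(1-\min\{\zeta/(2L),1/3\}\big)^t(f(\bx^1)-f^*).
\]
\end{corollary}

\begin{remark}\label{rem:com}
We compare these results with earlier ones.
\begin{itemize}
\item Initialize with $\bx_i^0=\bx^0$ and $\bpi_i^0=-\nabla f_i(\bx^0)/m$. The initial gap in \cite[Theorem IV.3]{gia} is then $\Delta_f:=f(\bx^0)-f^*$. This initialization is the outcome of a round at $\bx^0$ with no selected client. Counting that round as the first, Theorem \ref{th:rate} iii) gives $2\lambda\Delta_f/T$ in place of $100\lambda\Delta_f/T$. By \eqref{psi}, this holds for majorizing matrices as soon as $\lambda\ge2r$.
\item The proofs in \cite{gia} use the KL property of the augmented Lagrangian. This implies the KL property of $f$ with the same desingularizing function: at $\bx_i=\bx$ and $\bpi_i=-\nabla f_i(\bx)/m$, the Lagrangian has value $f(\bx)$ and gradient norm $\|\nabla f(\bx)\|$. We omit $\theta=0$, since a smooth function has this exponent at a stationary point only if the point is a local maximizer.
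\item The orders $L\Delta_f/\epsilon$ and $(L/\zeta)\ln(\Delta_f/\epsilon)$ in Corollary \ref{cor} equal those of centralized GD. With identical clients, a round evaluates one gradient of $f$. The oracle lower bounds of \cite{cdhs} and \cite{yfl}, which have these orders, therefore leave no room for a better dimension-free order for \GIA.
\end{itemize}
\end{remark}

\section{Worst-case Examples}\label{sec:ex}
The following one-dimensional instances give the necessity in Theorem \ref{th:threshold}. The last two are verified in its proof.

\begin{example}[(S1) or (S2), $\lambda\le r/2$]\label{ex1}
Let $f_i(x)=rx^2/2$, $H_i=r$, $\C^t=\emptyset$, and $x^1\ne0$. Then $x^{t+1}=(1-r/\lambda)x^t$ does not tend to zero.
\end{example}
Empty selections are not essential when $\lambda<r/2$. One may set $f_1=0$, $\pi_1^0=0$, and $\C^t=\{1\}$, and take $m$ so large that $\lambda\le(m-1)r/(2m)$. For $\lambda>r/2$, Example \ref{ex1} gives $\sum_t|g^t|^2=\lambda^2\Gamma/(\lambda-r/2)$. So in (S1), Theorem \ref{th:rate} i) is sharp up to its absolute constant.

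\begin{example}[(S3), $\lambda\le\lambda_*$]\label{ex2}
Let $\mu_*$ attain the maximum defining $\kappa$, and let $\gamma:=\lambda/\lambda_*$. For any $m$ and $r_1,\ldots,r_m$, take $f_i(x)=\gamma r_i(x-1)^2/2$, $H_i=\lambda\mu_*/(1-\mu_*)$, $\C^t=[m]$, and $x_i^0=\pi_i^0=0$. Then $x^t$ does not tend to $1$.
\end{example}

\begin{example}[(S2), $r=1$, $1/2<\lambda<1/\sqrt2$]\label{ex3}
Let $m=2$, $\C^t=\{1,2\}$, $f_1(x)=x^2/2$, and $H_1=1$. Let $f_2$ be the continuously differentiable function that equals $-\gamma x^2/2$ on $[-1,1]$ and has second derivative $\varepsilon$ elsewhere, and let $H_2=\varepsilon$. For suitable $\gamma,\varepsilon\in(0,1)$, $\vartheta\in(0,\pi/2)$, and initialization, $x^t=\cos(\vartheta t)$.
\end{example}

\section{Conclusion}\label{sec:end}
We found the exact range of penalties for which \GIA\ converges, for every number of local steps and for two classes of local matrices. We also showed that local steps make its round complexity depend on the overall loss alone. The thresholds are worst-case over client selections. The exact threshold under a prescribed sampling law, and the exact threshold as a joint function of $L$ and $r$, remain open.

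\appendices
\section{Some Basics}
We drop the index $t$ and mark quantities of round $t+1$ by a superscript $+$. In particular, $f^+-f$ means $f(\bx^{t+1})-f(\bx^t)$.

{\it Weights.} Let $\omega_i:=r_i/(m\bar r)$, so that $\sum_i\omega_i=1$. Except in the proof of Lemma \ref{lem:rec} and in the examples, we divide $f_i,\bu_i,\bv_i,\bw_i$ by $m\omega_i$ and keep their names. The matrices $A_i,B_i$ are not altered. Then \eqref{rec} still holds, every $\nabla f_i$ is $\bar r$-Lipschitz, and
\[
f=\sum_i\omega_if_i,\qquad\bp=\sum_i\omega_iB_i\bv_i,\qquad\bg^+-\bg=\sum_i\omega_i\bw_i,\qquad\Xi=\sum_i\omega_i\|\bv_i\|^2.
\]
In (S1) and (S2) this changes nothing.

{\it Coordinates.} For each client, fix an orthonormal eigenbasis of $H_i$. For one client and one basis vector, $h,\mu,a,b$ denote the eigenvalues of $H_i,M_i,A_i,B_i$, and $d,u,v,w$ denote the coordinates of $\bd,\bu_i,\bv_i,\bw_i$. For an expression $X$ in these scalars, $\av X$ is obtained by summing over the basis and then averaging over the clients with weights $\omega_i$. For example, $\av{d^2}=\|\bd\|^2$ and $\av{bvd}=\langle\bp,\bd\rangle$. Note that
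\begin{equation}\label{switch}
u^+=av+w,\qquad v^+\in\{0,u^+\},\qquad\av{w^2}\le\bar r^2\|\bd\|^2.
\end{equation}
For $0\le\alpha<1$, convexity of the square gives
\begin{equation}\label{young}
(\alpha v+w)^2\le\alpha v^2+w^2/(1-\alpha).
\end{equation}

\begin{definition}[KL property \cite{bst}]\label{def:kl}
The function $f$ has the KL property at $\bx^\infty$ if there are $\eta>0$ and a continuous concave $\varphi:[0,\eta)\to[0,\infty)$, with $\varphi(0)=0$ and a continuous derivative $\varphi'>0$ on $(0,\eta)$, such that
\[
\varphi'(f(\bx)-f(\bx^\infty))\|\nabla f(\bx)\|\ge1
\]
for all $\bx$ near $\bx^\infty$ with $0<f(\bx)-f(\bx^\infty)<\eta$. It has exponent $\theta$ if $\varphi(s)$ can be taken as a multiple of $s^{1-\theta}$.
\end{definition}

\section{Proofs of All Theorems}
\subsection{Key lemmas}
\begin{proof}[Proof of Lemma \ref{lem:rec}]
Let $i\in\C^t$ and $\by^k:=\nabla f_i(\bx^t)+m\bpi_i^k$. Since $\lambda(H_i+\lambda I)^{-1}=I-M_i$, the local updates read
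\[
\lambda(\bx_i^{k+1}-\bx^t)=-(I-M_i)\by^k,\qquad\by^{k+1}=M_i\by^k.
\]
They start from $\by^{(t-1)k_0}=\bv_i^t$. This gives \eqref{local}, and after $k_0$ steps it gives
\[
m\bpi_i^{tk_0}=A_i\bv_i^t-\nabla f_i(\bx^t),\qquad\lambda(\bz_i^{tk_0}-\bx^t)=-\nabla f_i(\bx^t)-B_i\bv_i^t.
\]
These two identities and \eqref{local} also hold for $i\notin\C^t$, where $\bv_i^t=0$. They imply \eqref{rec}. For the last claim, take $\bpi_i^0=(\bu_i^1-\nabla f_i(\bx^1))/m$ and $\bx_i^0=\bx^1-\bpi_i^0/\sigma$.
\end{proof}

\begin{lemma}\label{lem:W}
Let $W:=\av{b^2v^2/(1-a)}$ and $D:=\av{b^2v^2}$. Then $\|\bp\|^2\le D$, $(1-\bar a)W\le D$, $0\le W\le\psi\,\Xi$, and
\begin{equation}\label{W}
W^+\le W-D+\psi^2\bar r^2\|\bd\|^2,\qquad\Xi^+\le\bar a\,\Xi+\frac{\bar r^2}{1-\bar a}\|\bd\|^2.
\end{equation}
\end{lemma}
\begin{proof}
The first three bounds follow from Jensen's inequality, $a\le\bar a$, and $|b|\le1$, respectively. By \eqref{switch} and \eqref{young}, $(v^+)^2\le av^2+w^2/(1-a)$. Multiply this by $b^2/(1-a)$ or by $1$, and apply $\av\cdot$.
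\end{proof}

The next lemma is a matrix form of a known inequality \cite{thg,tp,rgp}. For $h\ge0$ and $\varrho>0$, put
\[
\Phi(h,\varrho):=\frac h2d^2-\frac{(hd-w)^2}{2(h+\varrho)}.
\]
\begin{lemma}\label{lem:two}
Let every $\nabla f_i$ be $\varrho$-Lipschitz, where $0<\varrho\le1$.
\begin{itemize}
\item[a)] We have $f^+-f\le\langle\bg,\bd\rangle+\av{\Phi(\varrho,\varrho)}$.
\item[b)] If \eqref{major} holds for all $i$, then $f^+-f\le\langle\bg,\bd\rangle+\av{\Phi(h,\varrho)}$ and
$\av{(hd-w)d-(hd-w)^2/(1+h)}\ge0$.
\item[c)] The function $\Phi$ is non-decreasing in each argument. For $h\le\varrho$,
\begin{equation}\label{Phi}
\Phi(h,\varrho)\le\tfrac12d^2-\tfrac14(w-d)^2-\tfrac{1-\varrho}4d^2.
\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
For b), let $\phi:=\frac12\|\cdot\|^2_{H_i}-f_i$, $K:=H_i+\varrho I$, and $\bn:=H_i\bd-\bw_i=\nabla\phi(\bx^+)-\nabla\phi(\bx)$. By \eqref{major} and Lipschitz continuity, for all $\by$,
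\[
\phi(\bx)+\langle\nabla\phi(\bx),\by-\bx\rangle\le\phi(\by)\le\phi(\bx^+)+\langle\nabla\phi(\bx^+),\by-\bx^+\rangle+\tfrac12\|\by-\bx^+\|_K^2.
\]
The choice $\by=\bx^+-K^{-1}\bn$ yields
\[
f_i(\bx^+)-f_i(\bx)\le\langle\nabla f_i(\bx),\bd\rangle+\tfrac12\|\bd\|^2_{H_i}-\tfrac12\|\bn\|^2_{K^{-1}}.
\]
Adding the same inequality with $\bx$ and $\bx^+$ exchanged gives $\langle\bn,\bd\rangle\ge\|\bn\|^2_{K^{-1}}\ge\|\bn\|^2_{(H_i+I)^{-1}}$. Averaging proves b). The same argument with $\varrho I$ in place of $H_i$ proves a).

For c), let $s:=(hd-w)/(h+\varrho)$. Then $\partial_h\Phi=(d-s)^2/2$ and $\partial_\varrho\Phi=s^2/2$, and their sum is at least $d^2/4$. Hence $\Phi(h,\varrho)\le\Phi(\varrho,\varrho)\le\Phi(1,1)-(1-\varrho)d^2/4$, which is \eqref{Phi}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:descent}}
\begin{proof}
Dividing all $f_i,H_i,\bpi_i^k$ and $\sigma$ by one positive number changes neither $\bx^t$ nor $M_i$, and the claims are invariant under this scaling. We scale so that $\lambda$ equals $1/2$ in (S1), $1/\sqrt2$ in (S2), and $1/2+\kappa$ in (S3). Then $\bar r$ becomes $\varrho:=\lambda_*/\lambda\le1$, and $\lambda-\lambda_*\le\frac32(1-\varrho)$. We construct $V$ and prove i) and iii) in three cases. Part ii) is proved at the end.

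\medskip\noindent\underline{Case 1: (S3) with $k_0=1$.} Here $\lambda=3/2$ and $\psi\le1$. Let $V:=f+W/2$. By \eqref{rec},
\[
f^+-f\le-\tfrac32\|\bd\|^2-\langle\bp,\bd\rangle+\tfrac12\|\bd\|^2\le\tfrac12D-\tfrac12\|\bd\|^2.
\]
Hence \eqref{W} gives $V^+-V\le-\frac12(1-\varrho^2)\|\bd\|^2$.

\medskip\noindent\underline{Case 2: (S1), or (S3) with $k_0\ge2$.} In (S1) we read $\kappa$ as $0$, so that $\lambda=1/2+\kappa$ in both settings. All eigenvalues satisfy $\mu\le2/3$. Write $b=b_+-\beta$ with $b_+:=\max\{b,0\}$ and $\beta:=\max\{-b,0\}$. Let $B_{i,+}$ and $B_{i,-}$ be the matrices with these eigenvalues. Define
\[
\brho:=\kappa\bd+\sum_i\omega_iB_{i,+}\bv_i,\qquad\bq:=\sum_i\omega_iB_{i,-}\bv_i,\qquad\be_i:=\bw_i-\bd,\qquad\bar\be:=\sum_i\omega_i\be_i,
\]
and $e:=w-d$. We use the following quantities:
\[
\begin{array}{llll}
\text{(S3):}&\Phi:=\Phi(\varrho,\varrho),&P:=b_+/2,&(c_1,c_2):=(16/5,1/5);\\
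\text{(S1):}&\Phi:=\Phi(h,\varrho),&P:=1/8\text{ if }\mu\le1/2,\text{ and }0\text{ otherwise},&(c_1,c_2):=(4,1/6).
\end{array}
\]
In both settings,
\begin{equation}\label{c1c2}
\frac4{c_1}+\frac1{4c_2}=\frac52.
\end{equation}

\noindent{\it Step 1: the positive part of $B_i$.} We claim that, in every coordinate,
\begin{equation}\label{X}
X:=-\lambda d^2-b_+vd+\Phi+\tfrac\kappa2(d^2-w^2)+P\big((av+w)^2-v^2\big)
\le-c_1(\kappa d+b_+v)^2-c_2e^2-\tfrac{1-\varrho}{24}d^2.
\end{equation}

In (S3), let $\phi:=b_+/(1+a)\in[0,\kappa]$ and $y:=d+(1+a)v$. Expanding both sides shows that
\[
-b_+vd+\tfrac{b_+}2\big((av+w)^2-v^2\big)=\tfrac\phi2\big(d^2+w^2-y^2+a(y+e)^2\big).
\]
Put $\alpha:=1-4a/3$, which is positive because $a\le4/9$. Use \eqref{Phi} and $(y+e)^2\le\frac43y^2+4e^2$, and discard the term $-(\kappa-\phi)w^2/2$. This gives
\[
X\le-\tfrac12\big((\kappa-\phi)d^2+\alpha\phi y^2\big)-\big(\tfrac14-2a\phi\big)e^2-\tfrac{1-\varrho}4d^2.
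\]
If $\phi>0$, then $\mu<1/2$, so $\alpha\ge2/3$ and $a\phi\le(1-2\mu)\mu^3\le27/2048<1/64$. In all cases, therefore, $\frac14-2a\phi\ge\frac15$ and $\phi/\alpha-\phi\le2a\phi\le\frac1{32}$. Since $\kappa\le1/8$, the Cauchy-Schwarz inequality yields
\[
(\kappa d+b_+v)^2=\big((\kappa-\phi)d+\phi y\big)^2\le\big(\kappa-\phi+\tfrac\phi\alpha\big)\big((\kappa-\phi)d^2+\alpha\phi y^2\big)\le\tfrac5{32}\big((\kappa-\phi)d^2+\alpha\phi y^2\big).
\]
This proves \eqref{X} in (S3).

In (S1) with $\mu>1/2$, we have $b_+=P=0$, and \eqref{X} follows from \eqref{Phi}. If $\mu\le1/2$, then $h\le1/2$, $a\le1/4$, and $b_+\le1/8$. By Lemma \ref{lem:two} c), \eqref{young}, and Young's inequality,
\[
\Phi\le\Phi(\tfrac12,1)=\tfrac12d^2-\tfrac16(e^2+d^2+w^2),\qquad(av+w)^2\le\tfrac14v^2+\tfrac43w^2,\qquad b_+|vd|\le\tfrac18d^2+\tfrac1{32}v^2.
\]
Thus $X\le-\frac1{16}v^2-\frac16e^2-\frac1{24}d^2$, which implies \eqref{X} because $4b_+^2\le\frac1{16}$.

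Now $\langle\bg,\bd\rangle=\av{-\lambda d^2-b_+vd}+\langle\bq,\bd\rangle$. Combining Lemma \ref{lem:two}, \eqref{switch}, \eqref{X}, and Jensen's inequality, we obtain
\begin{equation}\label{step1}
f^+-f+\av{P(v^+)^2-Pv^2}\le\langle\bq,\bd\rangle-c_1\|\brho\|^2-c_2\av{e^2}-\tfrac{1-\varrho}{24}\|\bd\|^2.
\end{equation}

\noindent{\it Step 2: the negative part of $B_i$.} By \eqref{rec}, $\bg=-\bd/2-\brho+\bq$. Also $\bg^+-\bg=\bd+\bar\be$ and $\bu_i^+=A_i\bv_i+\bd+\be_i$. Hence, for every $i$,
\[
\bd^+=-\bu_i^++A_i\bv_i+(\be_i-2\bar\be)+2(\bq^+-\bq)-2(\brho^+-\brho).
\]
Take the inner product with $B_{i,-}\bv_i^+$ and average. As $u^+v^+=(v^+)^2$,
\begin{align*}
\langle\bq^+,\bd^+\rangle={}&-\av{\beta(v^+)^2}+\av{\beta avv^+}+2\langle\bq^+,\bq^+-\bq\rangle\\
&+\sum_i\omega_i\langle B_{i,-}\bv_i^+,\be_i-2\bar\be\rangle-2\langle\bq^+,\brho^+-\brho\rangle.
\end{align*}
From $\mu\le2/3$ we get $\beta\le a/2$, so $\|\bq^+-\bq\|^2\le\frac12\av{\beta a(v^+-v)^2}$. Moreover, $\sum_i\omega_i\|\be_i-2\bar\be\|^2=\av{e^2}$ and $\|\bq^+\|^2\le\av{\beta^2(v^+)^2}$. The last four terms above therefore satisfy
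\begin{align*}
\av{\beta avv^+}&=\tfrac12\av{\beta a\big(v^2+(v^+)^2-(v^+-v)^2\big)},\\
2\langle\bq^+,\bq^+-\bq\rangle&\le\|\bq^+\|^2-\|\bq\|^2+\tfrac12\av{\beta a(v^+-v)^2},\\
\sum_i\omega_i\langle B_{i,-}\bv_i^+,\be_i-2\bar\be\rangle&\le\tfrac1{4c_2}\av{\beta^2(v^+)^2}+c_2\av{e^2},\\
-2\langle\bq^+,\brho^+-\brho\rangle&\le\tfrac4{c_1}\av{\beta^2(v^+)^2}+\tfrac{c_1}2\big(\|\brho\|^2+\|\brho^+\|^2\big).
\end{align*}
We add these and use \eqref{c1c2} together with $a+\frac52\beta\le\frac94a\le1$. The result is
\begin{equation}\label{step2}
\langle\bq^+,\bd^+\rangle\le\tfrac12\av{\beta a\big(v^2-(v^+)^2\big)}+\|\bq^+\|^2-\|\bq\|^2+c_2\av{e^2}+\tfrac{c_1}2\big(\|\brho\|^2+\|\brho^+\|^2\big).
\end{equation}
Define
\begin{equation}\label{V2}
V:=f+\av{(P+\tfrac12\beta a)v^2}+\langle\bq,\bd\rangle-\|\bq\|^2-\tfrac{c_1}2\|\brho\|^2.
\end{equation}
The sum of \eqref{step1} and \eqref{step2} is exactly $V^+-V\le-\frac{1-\varrho}{24}\|\bd\|^2$.

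\medskip\noindent\underline{Case 3: (S2).} Here $\lambda^2=1/2$ and $0\le h\le\varrho\le1$. Put $\nu:=\lambda-1/2$. In each coordinate let
\[
z:=\frac v{1+2\lambda h},\qquad s:=\frac{hd-w}{1+h}.
\]
Then $av=2\lambda hz$, $p:=bv=(1-2\lambda h)z$, and $w=hd-(1+h)s$. Let $\chi=1$ if the client is selected in round $t+1$, and $\chi=0$ otherwise. Note that $\chi=0$ forces $z^+=0$. Define
\begin{align*}
F&:=(\tfrac h2-\lambda)d^2+(1+h)s(\nu d-\lambda s),&G&:=\lambda(d^+-d)+p^+-p+w,\\
E&:=z^++2\lambda h(z^+-z)-w,&\ell&:=\lambda d-2\nu d^+-\lambda(2z^+-z),
\end{align*}
and
\begin{equation}\label{V3}
S:=\tfrac\lambda2z^2+\big(2\lambda-\tfrac32+(1-\lambda)h\big)zd+\tfrac{(1-\lambda)(2h-1)}4d^2,\qquad V:=f+\av S.
\end{equation}
We have $\Phi(h,\varrho)\le\frac h2d^2-\frac{1+h}2s^2-\frac{1-\varrho}2s^2$. Add $\nu\av{(1+h)s(d-s)}$, which is non-negative by Lemma \ref{lem:two} b), to the first inequality of that part. This gives
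\[
f^+-f\le\av{F-pd}-\tfrac{1-\varrho}2\av{s^2}.
\]
By \eqref{rec}, $\chi E=0$, and the clients' vectors with coordinates $G$ average to zero. In particular, $\av{d^+G}=0$. Consequently,
\begin{equation}\label{N}
V^+-V\le\av{N_h}-\tfrac{1-\varrho}2\av{s^2},\qquad N_h:=F-pd-\nu d^+G+\chi\ell E+S^+-S.
\end{equation}
For fixed $(z,d,s,z^+,d^+)$ and $\chi$, the expression $N_h$ is affine in $h$. So $N_h=(1-h)N_0+hN_1$, and it is enough to study the two endpoints. Let $\Delta:=d^+-d$. We show that each endpoint is a negative definite form in four variables. To do so, we maximize over the variables one at a time, each having a negative square coefficient.

\smallskip\noindent{\it The endpoint $h=0$.} Put $e:=d-s$, $y:=z+d$, $y^+:=z^++d^+$, and $j:=\chi\ell-d^+$. Substitution gives
\[
N_0=-\tfrac{3-\lambda}4\Delta^2+\nu y\Delta-(1+\nu)e\Delta-\lambda e^2+\tfrac\lambda2\big((y^+)^2-y^2\big)+j(y^+-e-\Delta).
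\]
Here $j=-\lambda(2y^+-y)$ if $\chi=1$, and $j=-y^+$ if $\chi=0$. Maximizing over $e$ leaves
\[
\tfrac{5\lambda-4}8\Delta^2+\nu\Delta(y-\lambda j)+\tfrac\lambda2\big(j^2+(y^+)^2-y^2\big)+jy^+,
\]
which equals
\begin{align*}
&\tfrac{5\lambda-4}8\Delta^2+\nu\Delta(y^++\tfrac y2)-\tfrac\lambda2(y^+)^2-\tfrac\lambda4y^2&&\text{if }\chi=1,\\
&\tfrac{5\lambda-4}8\Delta^2+\nu\Delta(\lambda y^++y)-(1-\lambda)(y^+)^2-\tfrac\lambda2y^2&&\text{if }\chi=0.
\end{align*}
After maximizing over $y$ and $y^+$, the coefficients of $\Delta^2$ are, respectively,
\[
\tfrac{5\lambda-4}8+\tfrac32\lambda\nu^2<-0.012,\qquad\tfrac{5\lambda-4}8+\nu^2\big(\lambda+\tfrac1{8(1-\lambda)}\big)<-0.009.
\]

\noindent{\it The endpoint $h=1$.} Now put $e:=-2s$, $y:=z-d$, $y^+:=z^+-d^+$, and $j:=\chi\ell+2\nu d^+$. Substitution gives
\[
N_1=-\tfrac{1+\lambda}4\Delta^2+\tfrac12y\Delta+\nu e\Delta-\tfrac\lambda2e^2+\tfrac\lambda2\big((y^+)^2-y^2\big)+j\big((1+2\lambda)(y^++\Delta)-2\lambda y-e\big).
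\]
Here $j=-\lambda(2y^++2\Delta-y)$ if $\chi=1$, and $j=-2\nu y^+$ if $\chi=0$. Maximizing over $e$ leaves
\begin{equation}\label{N1}
\big(\tfrac\lambda2-\tfrac34\big)\Delta^2+\tfrac12y\Delta+\tfrac\lambda2\big((y^+)^2-y^2\big)+\lambda j^2+j\big((1+2\lambda)y^++3\lambda\Delta-2\lambda y\big).
\end{equation}
If $\chi=1$, use the variable $\xi:=y^++\Delta$ in place of $y^+$. Then \eqref{N1} becomes
\[
-\nu^2\Delta^2+(1-\lambda)\Delta(y-\xi)+\big(\tfrac\lambda2-2\big)\xi^2+(3-\lambda)\xi y-y^2.
\]
Its maximum over $\Delta$ is $\frac{\lambda-3}2\xi^2+(2-\lambda)\xi y-\frac12y^2$, whose maximum over $y$ is $-\frac32\nu\xi^2$. If $\chi=0$, the maximum of \eqref{N1} over $y$ is
\[
-\tfrac34(1-\lambda)\Delta^2+(5\lambda-4)\Delta y^+-\big(7-\tfrac{19}2\lambda\big)(y^+)^2.
\]
This form is negative definite, since $(5\lambda-4)^2<0.22<0.24<3(1-\lambda)(7-\frac{19}2\lambda)$.

\smallskip\noindent{\it Descent.} We have shown that, for an absolute constant $c_0>0$, each of $N_0$ and $N_1$ is at most $-c_0(\Delta^2+e^2+y^2+(y^+)^2)$ in its own variables. In particular,
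\[
N_h\le(1-h)N_0\le-c_0(1-\varrho)(d-s)^2.
\]
Together with \eqref{N} and $d^2\le2(d-s)^2+2s^2$, this proves i).

For iii), let $J_h:=\lambda d+p-(1-\lambda)G$, which is affine in $h$. In the variables of the respective endpoints,
\begin{align*}
J_0&=y-(1-\lambda)\big((\lambda-1)\Delta+y^+-y+e\big),\\
J_1&=-2\nu y-(1-\lambda)\big(\lambda\Delta-2\nu(y^+-y+\Delta)+e\big).
\end{align*}
Hence $J_h^2\le(1-h)J_0^2+hJ_1^2\le-CN_h$ for an absolute constant $C$. The clients' vectors with coordinates $J_h$ average to $\lambda\bd+\bp=-\bg$. Therefore $\|\bg\|^2\le\av{J_h^2}\le C(V-V^+)$.

\medskip\noindent\underline{Proof of ii).} The bound on $|V-f|$ follows from the three definitions of $V$. Indeed, all coefficients are bounded by absolute constants, and $\|\bq\|^2\le\Xi$ and $\|\brho\|^2\le2\|\bd\|^2+2\Xi$.

The value $V^t$ does not depend on $\C^{t+1}$, and i) holds for every choice of $\C^{t+1}$. To bound $V^t$ from below, we may thus take $\C^{t+1}=\emptyset$. Then all $\bv_i^+=0$ and $\|\bd^+\|=\|\bg^+\|/\lambda\le2\|\bg^+\|$. In all three cases $V^+\ge f^+-\frac18\|\bd^+\|^2$, because $c_1\kappa^2/2\le1/40$ in \eqref{V2} and $(1-\lambda)/4<1/8$ in \eqref{V3}. Since $\nabla f$ is $1$-Lipschitz,
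\[
V\ge V^+\ge f^+-\tfrac12\|\bg^+\|^2\ge f(\bx^+-\bg^+)\ge f^*.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:threshold}}
\begin{proof}
Sufficiency follows from Theorem \ref{th:rate} i) and ii), whose proof below uses only the lemmas. For necessity, Example \ref{ex1} is immediate, and we verify the other two examples.

\underline{Example \ref{ex2}.} Here $H_i\le\lambda$ and $M_i=\mu_*$. Write $a,b$ for $a(\mu_*),b(\mu_*)$, so that $b=\kappa(1+a)$. Let $\xi:=x-1$. By \eqref{rec}, $u_i=\gamma r_iy$ for a scalar sequence $y$, where $(\xi^1,y^1)=(-1,-1)$ and
\[
\xi^+=\xi-\frac{\xi+by}{1/2+\kappa},\qquad y^+=ay+\xi^+-\xi.
\]
This linear map sends $(1,2/(1+a))$ to its negative. The initial vector has equal entries, while the entries of its image differ by $1-a\ne0$. So these two vectors span $\R^2$. If $\xi^t\to0$, then $y^t\to0$ because $a<1$. By linearity, every orbit of the map would then tend to zero. This contradicts the eigenvalue $-1$.

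\underline{Example \ref{ex3}.} By scaling, $r=1$ loses no generality. Both matrices are majorizing, both losses are bounded from below, and $f$ is strongly convex. On $[-1,1]$ the losses have curvatures $\gamma_1:=1$ and $\gamma_2:=-\gamma$. For a complex number $z$ with $|z|=1$, consider
\[
x^t={\rm Re}\,z^t,\qquad u_i^t={\rm Re}\,\frac{\gamma_i(z-1)z^t}{z-M_i},
\]
where $z^t$ is a power. These sequences satisfy the second equation of \eqref{rec}. With $D_i(z):=(H_i+\lambda)z-H_i$, we have
\[
1+\frac{(1-2M_i)(z-1)}{z-M_i}=\frac{\lambda(2z-1)}{D_i(z)}.
\]
So they also satisfy the first equation if $z$ is a root of
\[
Q(z):=2(z-1)D_1D_2+(2z-1)(D_2-\gamma D_1)=q_3z^3+q_2z^2+q_1z+q_0.
\]
Let $R(\gamma):=q_3^2-q_0^2-q_1q_3+q_0q_2$. At $\varepsilon=0$,
\[
q_3=2\lambda(1+\lambda),\quad q_2=-2(1+\lambda)(\lambda+\gamma),\quad q_1=\lambda+\gamma(3+\lambda),\quad q_0=-\gamma.
\]
Therefore
\[
R(0)=q_3(q_3-\lambda)>0,\qquad R(1)=(2\lambda^2-1)(2\lambda^2+2\lambda-1)<0,
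\]
and $q_3$, $q_3+q_0$, and $q_0-q_2$ are positive for all $\gamma\in[0,1]$. These strict inequalities persist for a small $\varepsilon>0$, which we fix. Choose $\gamma\in(0,1)$ with $R(\gamma)=0$. Comparing coefficients gives
\[
Q(z)=(q_3z+q_0)(z^2-\tau z+1),\qquad\tau:=(q_0-q_2)/q_3>0.
\]
Since $Q(1)=\lambda(1-\gamma)>0$, we also have $\tau<2$. Hence $Q$ has a root $z=e^{{\rm i}\vartheta}$ with $\vartheta\in(0,\pi/2)$. By Lemma \ref{lem:rec}, some initialization generates $x^t=\cos(\vartheta t)$. Then $\nabla f(x^t)=(1-\gamma)x^t/2$ does not tend to zero.
\end{proof}

\subsection{Proof of Theorem \ref{th:seq}}
\begin{proof}
In this proof, the positive constants $c,C$ may depend on the instance and may change from line to line. Let $\varpi_t:=\|\bd^t\|^2+\Xi^t$. In (S1)--(S3), Lemma \ref{lem:descent} gives $V\ge f^*$ with $V^+\le V-c\|\bd\|^2$ and $|V-f|\le C\varpi$. In the remaining case, choose $\gamma$ with $\psi\bar r<\gamma<\lambda-L/2$ and let $V:=f+W/(2\gamma)$. From \eqref{rec}, \eqref{W}, and $-\langle\bp,\bd\rangle\le D/(2\gamma)+\gamma\|\bd\|^2/2$, we get
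\[
V^+\le V-(\lambda-L/2-\gamma)\|\bd\|^2.
\]
So the same three properties hold. By the second inequality in \eqref{W}, for a small $\varepsilon>0$ the sequence $U^t:=V^t+\varepsilon\Xi^t$ satisfies
\begin{equation}\label{U}
U^t\ge f^*,\qquad U^{t+1}\le U^t-c\varpi_t,\qquad|U^t-f(\bx^t)|\le C\varpi_t.
\end{equation}
Also $\|\bg^t\|^2\le C\varpi_t$ by \eqref{rec}.

i) By \eqref{U}, $\varpi_t\to0$, and $U^t$ and $f(\bx^t)$ have a common limit $f^\infty$. The other claims follow from \eqref{local}.

ii) By i) and \eqref{local}, it suffices to prove $\bx^t\to\bx^\infty$. An isolated accumulation point of a sequence with vanishing increments is its limit \cite[Lemma 4.10]{ms}. So assume the KL property. We have $f(\bx^\infty)=f^\infty$. Let $\delta_t:=U^t-f^\infty$, which decreases to zero. If some $\delta_t=0$, then $\varpi$ vanishes from that round on and we are done.

Otherwise, let $t$ be large and let $\bx^t$ lie in a ball around $\bx^\infty$ on which the KL inequality holds. Either $f(\bx^t)-f^\infty\ge\delta_t/2$ or $U^t-f(\bx^t)\ge\delta_t/2$. Since $\varphi'$ is non-increasing, these alternatives give, respectively,
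\begin{equation}\label{alt}
C\varphi'(\delta_t/2)\sqrt{\varpi_t}\ge1\qquad\text{or}\qquad C\varpi_t\ge\delta_t.
\end{equation}
In both cases the concave function $\tilde\varphi(s):=\varphi(s/2)+\sqrt s$ satisfies $C\tilde\varphi'(\delta_t)\sqrt{\varpi_t}\ge1$. Concavity and \eqref{U} then yield
\begin{equation}\label{length}
\|\bd^t\|\le\sqrt{\varpi_t}\le C\big(\tilde\varphi(\delta_t)-\tilde\varphi(\delta_{t+1})\big).
\end{equation}
Choose a large $t_0$ such that $\|\bx^{t_0}-\bx^\infty\|+C\tilde\varphi(\delta_{t_0})$ is less than the radius of the ball. By induction, \eqref{length} keeps all later iterates in the ball and gives $\sum_t\|\bd^t\|<\infty$. Hence $\bx^t\to\bx^\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{th:rate}}
\begin{proof}
For i) and ii), use the scaling in the proof of Lemma \ref{lem:descent}. Then $\frac12\le\lambda\le\frac32$ and $\bar r\le1$, and $\psi\le1$ by \eqref{psi}. Since $\|\bg^1\|^2\le2(f(\bx^1)-f^*)$ and $\|\bp^1\|^2\le\Xi^1$, we have $\|\bd^1\|^2\le C\Gamma$. Lemma \ref{lem:descent} ii) thus gives $V^1-f^*\le C\Gamma$. Summing Lemma \ref{lem:descent} iii) proves ii). Summing Lemma \ref{lem:descent} i) gives $\sum_t\|\bd^t\|^2\le C\Gamma/(\lambda-\lambda_*)$. By \eqref{rec} and \eqref{W},
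\[
\sum_t\|\bg^t\|^2\le2\lambda^2\sum_t\|\bd^t\|^2+2\sum_tD^t\le7\sum_t\|\bd^t\|^2+2\Xi^1,
\]
which proves i).

For iii), \eqref{rec} gives $2\lambda\langle\bg,\bd\rangle=\|\bp\|^2-\|\bg\|^2-\lambda^2\|\bd\|^2$. As $\nabla f$ is $L$-Lipschitz,
\begin{equation}\label{page}
2\lambda(f^+-f)\le-\|\bg\|^2+D-\lambda(\lambda-L)\|\bd\|^2.
\end{equation}
Add the first inequality in \eqref{W} and use $\lambda(\lambda-L)\ge\psi^2\bar r^2$. This yields
\[
\|\bg\|^2\le(2\lambda f+W)-(2\lambda f^++W^+).
\]
Summing over $t$ and using $0\le W\le\psi\,\Xi$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:value}}
\begin{proof}
i) We continue the proof of Theorem \ref{th:seq} ii) and may assume that all $\delta_t>0$. By \eqref{U} and \eqref{alt}, for all large $t$,
\[
\delta_{t+1}\le\delta_t-c\,\delta_t^{\max\{2\theta,1\}}.
\]
If $\theta\le1/2$, this is geometric decay. If $\theta>1/2$, convexity of $s\mapsto s^{1-2\theta}$ gives $\delta_{t+1}^{1-2\theta}\ge\delta_t^{1-2\theta}+(2\theta-1)c$. Hence $\delta_t=O(t^{-1/(2\theta-1)})$. Finally, \eqref{U} gives $c\varpi_t\le\delta_t$, and so $|f(\bx^t)-f^\infty|\le C\delta_t$.

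ii) Let $Y:=f-f^*+W/\lambda$. Add twice the first inequality in \eqref{W} to \eqref{page}, and use $\lambda(\lambda-L)\ge2\psi^2\bar r^2$. Then
\[
Y^+-Y\le-\frac{\|\bg\|^2+D}{2\lambda}\le-\frac\zeta\lambda(f-f^*)-\frac{1-\bar a}2\cdot\frac W\lambda.
\]
Iterating this inequality proves the claim.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
Every eigenvalue of $M_i$ satisfies $\mu\le(1+2L/\bar h)^{-1}$. By \eqref{k0}, $\mu^{k_0-1}\le s:=(1+2\bar r/L)^{-1}\le1/3$. Hence $\bar a\le1/3$ and $\psi\le s/(1-s)=L/(2\bar r)$, so $\lambda=2L\ge L+2\psi\bar r$. Since $\C^1=\emptyset$, we have $\Xi^1=0$. The claims now follow from Theorem \ref{th:rate} iii) and Theorem \ref{th:value} ii).
\end{proof}

\end{document}
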